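\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\rank}{\operatorname{rank}}

\title[Sign-symmetric Cayley--Dickson multiplication]{Lower bounds for
sign-symmetric multiplication in the Cayley--Dickson tower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 68Q17; Secondary 17-08, 15A69, 68W30}
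\keywords{Cayley--Dickson algebras, bilinear complexity, lower bounds,
symmetric algorithms, XOR convolution}

\begin{document}

\begin{abstract}
Lemley recently multiplied in the $N$-dimensional Cayley--Dickson algebras over
$\R$ and over finite fields of odd characteristic with $O(N\log N)$ products,
and asked whether the logarithm can be reduced. Call a bilinear algorithm
sign-symmetric if the automorphisms that change signs of basis vectors permute
its products up to scalars. Lemley's basic algorithm has this property, and the
optimized versions acquire it at a constant-factor cost. This paper proves that
sign-symmetric algorithms need $(N-1)\log_{q+1}(N-1)$ products over $\F_q$ for
odd $q$. For the standard real tower they need $\Omega(N\log N)$ products if
their constants lie in a fixed finitely generated ring containing $1/2$. Both
bounds have the optimal order in $N$. With arbitrary constants from any field of
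characteristic other than $2$, such algorithms need
$\Omega(N\sqrt{\log N/\log\log N})$ products. For the standard real tower with
integer constants they need $N^{3/2}/2$. No lower bound is claimed for
algorithms without symmetry.
\end{abstract}

\maketitle

\section{Introduction}

Let $F$ be a field of characteristic other than $2$. Doubling $F$ repeatedly,
with parameters $\mu_1,\mu_2,\ldots\in F^\times$, gives the Cayley--Dickson
algebras $A_n$ of dimension $N:=2^n$ \cite{Sch54}. The choice $F=\R$ and
$\mu_k=-1$ is the standard real tower, which includes the complex numbers, the
quaternions, and the octonions. A \emph{bilinear algorithm} for $A_n$ is an
identity
\begin{equation}\label{eq:algorithm}
xy=\sum_{j=1}^r\alpha_j(x)\beta_j(y)\,w_j
\end{equation}
with nonzero linear forms $\alpha_j,\beta_j$ and fixed $w_j\in A_n$. Its
\emph{products} are the $r$ bilinear forms $\alpha_j(x)\beta_j(y)$, and its
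\emph{constants} are the standard coordinates of the $\alpha_j$, $\beta_j$, and
$w_j$. The least possible $r$ is the tensor rank of multiplication.

The defining formula has $r=N^2$, and the method of Cariow and Cariowa
\cite{CC15} roughly halves this count. Lemley \cite{Lem26a} obtained
$r=O(N\log N)$ under a square-root hypothesis that holds over $\R$ and over
finite fields of odd characteristic, and later carried the bound over to
Cayley--Dickson loop algebras \cite{Lem26b}. Two of the questions left open in
\cite[Section~6]{Lem26a} are whether the logarithmic factor can be lowered, and
whether a similar algorithm exists when $2$ is not invertible.

Earlier lower bounds concern small dimensions. Over $\R$, quaternion
multiplication has rank $8$ \cite{HL75}, and octonion multiplication has rank at
least $18$ \cite{Jai26}. A superlinear lower bound on the rank of any explicit
family of $N\times N\times N$ tensors is a long-standing open problem; see
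\cite{AFT11,Lov26} for bounds near $3N$. It is therefore natural to ask first
about a class of algorithms that contains the known uniform ones. The
bounded-coefficient method of B\"urgisser and Lotz \cite{BL04} counts additions,
so it does not bound the number of products. Symmetry offers another
restriction. It has been used to construct matrix multiplication algorithms
\cite{GM16,BILR18}, to exclude small ones \cite{Yan24}, and to prove an
exponential bound for equivariant determinantal expressions of the permanent
\cite{LR17}.

The standard basis $(e_g)$ of $A_n$ is indexed by $G:=\F_2^n$, and $e_ge_h$ is a
multiple of $e_{g+h}$. Each character $\chi\colon G\to\{\pm1\}$ thus defines an
automorphism $\theta_\chi\colon e_g\mapsto\chi(g)e_g$, called a \emph{sign
change}. For a bilinear form $p$, put
$p^\chi(x,y):=p(\theta_\chi x,\theta_\chi y)$.

\begin{definition}\label{def:symmetric}
A bilinear algorithm is \emph{sign-symmetric} if, for each of its products $p$
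and each character $\chi$, the form $p^\chi$ is a scalar multiple of one of its
products.
\end{definition}

Nothing is required of the vectors $w_j$. By Proposition~\ref{prop:blocks}, this
model amounts to writing multiplication as a sum of XOR convolutions. Each
convolution acts on cosets of an arbitrary subgroup, may rescale its inputs and
outputs coordinatewise, and is charged its length. Direct evaluation, the
Cariow--Cariowa method, and Lemley's two-call recursion are all of this kind.
Lemley's optimized schedules become so at the cost of a factor of at most $16$
(Remark~\ref{rem:schedules}). The symmetry does not by itself force a
superlinear count: XOR convolution on $G$ has the same sign changes, and the
Walsh--Hadamard transform computes it symmetrically with $N$ products.

The main result of this paper answers the two questions above within this
class, up to a gap in the first when the constants are unrestricted. Logarithms
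without a subscript are binary.

\begin{theorem}\label{thm:main}
Let $F$ be a field of characteristic other than $2$, let $n\ge3$, and let
$\Lambda\subseteq F$ be a subring in which $\mu_1,\ldots,\mu_n$ are units.
Suppose that a sign-symmetric algorithm for $A_n$ has $r$ products and constants
in $\Lambda$.
\begin{enumerate}
\item[\textup{(i)}] If there is a ring homomorphism $\Lambda\to\F_q$ with $q$
odd, then
\[
r\ge(N-1)\log_{q+1}(N-1)\,.
\]
\item[\textup{(ii)}] For every $\Lambda$, including $\Lambda=F$,
\[
r\ge c\,N\sqrt{\frac{\log N}{\log\log N}}\,,
\]
where $c>0$ is an absolute constant.
\item[\textup{(iii)}] If $2$ is not a unit of $\Lambda$, then $r\ge N^{3/2}/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal order]\label{cor:optimal}
The least number of products in a sign-symmetric algorithm for $A_n$ is
$\Theta(N\log N)$ in each of the following settings:
\begin{enumerate}
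\item[\textup{(a)}] over a fixed finite field of odd characteristic, with any
nonzero parameters;
\item[\textup{(b)}] in the standard real tower, with constants in a fixed
finitely generated subring of $\R$ containing $1/2$;
\item[\textup{(c)}] in the standard real tower, with the coefficients of the
$\alpha_j$ and $\beta_j$ in a fixed finite set containing $0$ and $\pm1$, and
with arbitrary $w_j$.
\end{enumerate}
\end{corollary}

For example, binary floating-point numbers lie in $\Z[1/2]$, which maps onto
$\F_3$. A sign-symmetric algorithm for the standard real tower whose constants
are exactly representable therefore has at least $\frac12(N-1)\log(N-1)$
products, whatever the precision.

To the author's knowledge, these are the first superlinear lower bounds on the
number of products for a class containing a quasilinear algorithm for $A_n$.
Part~(i) combines anticommutativity with a classical covering inequality
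\cite{Han64,KS67,FK84}. Part~(ii) is harder, because one field element can carry
arbitrarily many bits. Its proof finds the comparison of binary words inside the
multiplication table. An algorithm with $O(DN)$ products then allows most bits
of a typical word to be recovered from $O(D^2)$ field elements by matrix rank
tests. An adaptive form of the zero-pattern argument of R\'onyai, Babai, and
Ganapathy \cite{RBG01} limits the number of words that can be recovered in this
way.

Section~\ref{sec:blocks} describes sign-symmetric algorithms in terms of the
multiplication table. Section~\ref{sec:rings} proves the bounds that depend on
the ring of constants, and Section~\ref{sec:arbitrary} treats arbitrary
constants. Section~\ref{sec:outlook} records what remains open, and
Section~\ref{sec:disclosures} contains disclosures.

\section{Block decompositions of the multiplication table}
\label{sec:blocks}

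\subsection{The table}

The conventions are those of \cite{Lem26a}: $A_0:=F$ with trivial conjugation,
and $A_n:=A_{n-1}\oplus A_{n-1}$ with
\begin{equation}\label{eq:doubling}
\overline{(a,b)}:=(\bar a,-b)\,,\qquad
(a,b)(c,d):=(ac+\mu_n\bar d\,b,\;da+b\bar c)\,.
\end{equation}
The basis is given by $e_{(g,0)}:=(e_g,0)$ and $e_{(g,1)}:=(0,e_g)$. Coordinates
of vectors over $\F_2$ are read as the integers $0$ and $1$ in exponents.
Induction gives $\bar e_g=-e_g$ for $g\ne0$, and
\[
e_ge_h=\sigma(g,h)\,e_{g+h}\,,\qquad
\sigma(g,h)=\pm\prod_k\mu_k^{g_kh_k}\,.
\]
Two vectors over $\F_2$ are independent exactly when they are distinct and
nonzero. The corresponding basis elements anticommute
\cite[Lemma~2.3]{Lem26a}, so
\begin{equation}\label{eq:anti}
\sigma(h,g)=-\sigma(g,h)\qquad(g,h\text{ independent})\,.
\end{equation}
The \emph{level} $\ell(g)$ of a nonzero vector is the least $i$ with $g_i=1$.
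Closed formulas for $\sigma$ are known \cite{RZ23}. Only two cases are needed
here.

\begin{lemma}[Entries of the table]\label{lem:table}
Let $g,h\in G$.
\begin{enumerate}
\item[\textup{(a)}] If the prefixes $g',h'\in\F_2^i$ of $g,h$ are independent,
then
\[
\sigma(g,h)=\sigma(g',h')\prod_{k>i}(-1)^{g_k+h_k}\mu_k^{g_kh_k}\,.
\]
\item[\textup{(b)}] If $g\ne0$, $g_1=0$, and $h_1=1$, then
\[
\sigma(g,h)=-\prod_k\mu_k^{g_kh_k}\prod_{k>\ell(g)}(-1)^{g_k+h_k}\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $e:=e_{g'}$ and $e'':=e_{h'}$. By \eqref{eq:doubling} and
\eqref{eq:anti},
\[
\begin{aligned}
(e,0)(e'',0)&=(ee'',0)\,,&(e,0)(0,e'')&=-(0,ee'')\,,\\
(0,e)(e'',0)&=-(0,ee'')\,,&(0,e)(0,e'')&=\mu_{i+1}(ee'',0)\,.
\end{aligned}
\]
This gives the factor for $k=i+1$. Longer prefixes remain independent, so the
step can be repeated.

For (b), put $i:=\ell(g)\ge2$. The prefixes of length $i$ are independent. That
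of $g$ indexes $(0,1)\in A_i$, and that of $h$ indexes $(e,0)$ or $(0,e)$ for a
basis element with $\bar e=-e$. Since $(0,1)(e,0)=-(0,e)$ and
$(0,1)(0,e)=-\mu_i(e,0)$, the value of $\sigma$ on these prefixes is
$-\mu_i^{h_i}$. Now apply (a).
\end{proof}

\subsection{Orbits and blocks}

A product has the form $(\sum_ga(g)x_g)(\sum_hb(h)y_h)$, and $a,b$ are called
its \emph{coefficient functions}. Ring homomorphisms are applied to bilinear
forms coefficientwise.

\begin{lemma}[Orbit representatives]\label{lem:orbits}
Let a sign-symmetric algorithm have $r$ products and constants in a subring
$\Lambda\subseteq F$. Let $\psi\colon\Lambda\to\Bbbk$ be a homomorphism to a
field. Then there are products $p_\nu$ of the algorithm and subgroups
$H_\nu\le G$ such that:
\begin{enumerate}
\item[\textup{(1)}] $\sum_\nu|H_\nu|\le r$;
\item[\textup{(2)}] each coefficient function of $p_\nu$ is supported in a coset
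of $H_\nu$;
\item[\textup{(3)}] for every product $p$, the form $\psi(p)$ is a scalar
multiple of $\psi(p_\nu^\chi)$ for some $\nu$ and $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sign changes permute the lines spanned by the products, and there are at
most $r$ such lines. Let $p$ have coefficient functions $a,b$. Let $H$ be
generated by the differences of two points in the support of $a$ and the
differences of two points in the support of $b$. The form $p^\chi$ has
coefficient functions $\chi a,\chi b$. It is proportional to $p$ exactly when
$\chi$ is constant on each support, that is, trivial on $H$. The orbit of the
line through $p$ therefore has $|H|$ members.

Choose one product $p_\nu$ from each orbit, with $\psi(p_\nu)\ne0$ if possible.
This gives (1) and (2). For (3), assume $\psi(p)\ne0$. Then $p$ is proportional
over $F$ to some $p_\nu^\chi$ with $\psi(p_\nu^\chi)\ne0$. The $2\times2$ minors
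of the two coefficient vectors vanish in $\Lambda$, hence also in $\Bbbk$.
\end{proof}

\begin{definition}\label{def:block}
A \emph{block} consists of a subgroup $H$, three cosets $u+H$, $v+H$, $u+v+H$,
and field-valued functions $a,b,c$ that vanish outside the first, second, and
third coset respectively. A \emph{block decomposition} of a function $\varphi$
is an identity
\[
\varphi(g,h)=\sum_\nu a_\nu(g)\,b_\nu(h)\,c_\nu(g+h)
\]
over a finite family of blocks, valid wherever $\varphi$ is defined. Its
\emph{cost} is $\sum_\nu|H_\nu|$.
\end{definition}

\begin{proposition}[Algorithms and blocks]\label{prop:blocks}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] In the setting of Lemma~\ref{lem:orbits}, the function
$\psi\circ\sigma$ has a block decomposition over $\Bbbk$ of cost at most $r$, in
which $a_\nu,b_\nu$ are the images of the coefficient functions of $p_\nu$.
\item[\textup{(b)}] A block decomposition of $\sigma$ over $F$ of cost $r$ gives
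a sign-symmetric algorithm with at most $r$ products.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), write the image of the $j$th product as
$\kappa_j\psi(p_{\nu(j)}^{\chi_j})$ with $\kappa_j\in\Bbbk$. Its coefficient of
$x_gy_h$ is $\kappa_j\chi_j(g+h)a_{\nu(j)}(g)b_{\nu(j)}(h)$. Comparing
coefficients of $x_gy_he_{g+h}$ in \eqref{eq:algorithm} gives the decomposition,
with
\[
c_\nu(f):=\sum_{j:\,\nu(j)=\nu}\kappa_j\,\chi_j(f)\,\psi\bigl((w_j)_f\bigr)\,.
\]
Values of $c_\nu$ outside the third coset never contribute and may be set to
zero.

For (b), discard blocks with $a=0$ or $b=0$. For a remaining block, extend each
character of $H$ to $G$. On the three supports one has $g+h+f\in H$. By
orthogonality, $\sum_{g,h}a(g)b(h)c(g+h)x_gy_he_{g+h}$ equals
\[
\frac1{|H|}\sum_\chi
\Bigl(\sum_g\chi(g)a(g)x_g\Bigr)
\Bigl(\sum_h\chi(h)b(h)y_h\Bigr)
\sum_f\chi(f)c(f)e_f\,.
\]
Sign changes permute these $|H|$ products up to sign.
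\end{proof}

\subsection{The quasilinear algorithm}

The next statement is Lemley's algorithm \cite[Corollary~4.4]{Lem26a} in the
language of blocks. It is included to place the upper bound inside the model.

\begin{proposition}[Symmetric upper bound]\label{prop:upper}
If every $\mu_k$ with $k\ge3$ has a square root in $F$, then $A_n$ has a
sign-symmetric algorithm with at most $(3n-3)N+4$ products. If the roots lie in
one quadratic extension of $F$, three times as many suffice. For the standard
real tower, the constants can be taken in $\Z[1/2]$ and the coefficients of the
$\alpha_j,\beta_j$ in $\{0,\pm1\}$.
\end{proposition}

\begin{proof}
Give each of the $3N-2$ dependent pairs $(g,h)$ its own block, with $H=0$. Group
the other pairs by their shortest independent prefixes. For $2\le i\le n$, the
number of classes with prefix length $i$ is
\[
(2^i-1)(2^i-2)-4(2^{i-1}-1)(2^{i-1}-2)=3(2^i-2)\,.
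\]
Each class is a product of two cosets of a subgroup of order $2^{n-i}$. If
$\rho_k^2=\mu_k$ and $f=g+h$, then
$\mu_k^{g_kh_k}=\rho_k^{g_k}\rho_k^{h_k}\rho_k^{-f_k}$. By
Lemma~\ref{lem:table}(a), one block represents $\sigma$ on each class. The cost
is
\[
3N-2+\sum_{i=2}^n3(2^i-2)2^{n-i}=(3n-3)N+4\,.
\]

Over a quadratic extension $F'$, Karatsuba's formula reads
$ab=\sum_{l=1}^3\phi_l(a)\phi_l(b)\gamma_l$, with $F$-linear forms $\phi_l$ and
fixed $\gamma_l\in F'$. Apply an $F$-linear projection $\pi\colon F'\to F$ to the
decomposition. Each block $(a,b,c)$ becomes the three blocks
$(\phi_l(a),\phi_l(b),\pi(\gamma_lc))$ on the same cosets.

For the standard real tower, the nonzero values of $a,b,c$ are powers of
$\sqrt{-1}$. The $\phi_l$ are the real part, the imaginary part, and their sum,
the $\gamma_l$ are Gaussian integers, and $\pi$ is the real part. In all cases,
Proposition~\ref{prop:blocks}(b) finishes the proof.
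\end{proof}

\begin{remark}[Lemley's optimized schedules]\label{rem:schedules}
Suppose that only a subgroup of index $J$ of the sign changes permutes the
products up to scalars. Adjoining translates of the products, with output
vectors zero, gives a sign-symmetric algorithm with at most $Jr$ products and
the same ring of constants. Theorem~\ref{thm:main} then holds with each bound
divided by $J$.

In \cite[Algorithm~3.5]{Lem26a}, a recursive call for $A_j$ is labeled by the
signs chosen in $u\pm\rho_ks$ for $k>j$. The sign change
$e_g\mapsto(-1)^{g_k}e_g$ reverses the $k$th label if $k>j$, and multiplies each
coordinate of the operands by $\pm1$ if $k\le j$. Each product arises from one
coordinate of each operand through a fixed bilinear formula. The two-call
recursion is therefore sign-symmetric. The one-call root gives up one of these
$n$ generators, and the octonion base case gives up at most three more. The
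schedules of \cite[Corollary~4.4 and Theorem~A.5]{Lem26a} thus have $J\le16$.
\end{remark}

\section{Constants in a prescribed ring}
\label{sec:rings}

\subsection{A coloring bound}

The following inequality is due to Hansel \cite{Han64} and to Katona and
Szemer\'edi \cite{KS67} for two colors; see \cite{FK84} for more colors.

\begin{lemma}[Covering inequality]\label{lem:hansel}
Let $V$ be a nonempty finite set. Let finitely many subsets $V_\nu\subseteq V$
be given, with $V_\nu$ colored from a palette of $Q_\nu$ colors. If any two
distinct points of $V$ lie in some common $V_\nu$ with different colors, then
\[
\sum_\nu|V_\nu|\log Q_\nu\ge|V|\log|V|\,.
\]
\end{lemma}

\begin{proof}
Choose a color from each palette, uniformly and independently. A point $v$
survives if it has the chosen color in every $V_\nu$ containing it. This has
probability $2^{-d(v)}$, where $d(v):=\sum_{\nu:\,v\in V_\nu}\log Q_\nu$. At most
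one point survives, so $\sum_v2^{-d(v)}\le1$. By convexity, the mean of $d$ is
at least $\log|V|$.
\end{proof}

\begin{theorem}[Few coefficient ratios]\label{thm:ratios}
Let $Q\ge4$. Consider a block decomposition of $\sigma$ over a field of
characteristic other than $2$. Suppose that, for each $\nu$, the nonzero pairs
$(a_\nu(g),b_\nu(g))$ define at most $Q$ points of the projective line. Then the
cost is at least $(N-1)\log_Q(N-1)$.
\end{theorem}

\begin{proof}
Put $V:=G\setminus\{0\}$. Let $V_\nu$ consist of the $g\in V$ with
$(a_\nu(g),b_\nu(g))\ne(0,0)$, colored by $[a_\nu(g):b_\nu(g)]$. For distinct
$g,h\in V$, equation \eqref{eq:anti} gives
\[
0\ne2\sigma(g,h)
=\sum_\nu c_\nu(g+h)\bigl(a_\nu(g)b_\nu(h)-a_\nu(h)b_\nu(g)\bigr)\,.
\]
One of these determinants is nonzero, so Lemma~\ref{lem:hansel} applies.

If the first two cosets of block $\nu$ coincide, then $|V_\nu|\le|H_\nu|$ and
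$Q$ colors suffice. If they are disjoint, then $|V_\nu|\le2|H_\nu|$ and the only
colors are $[1:0]$ and $[0:1]$. Since $Q\ge4$, both cases give
$|V_\nu|\log Q_\nu\le|H_\nu|\log Q$. Summing over $\nu$ proves the bound.
\end{proof}

\subsection{Rings without one half}

\begin{theorem}[Necessity of halving]\label{thm:half}
In the setting of Theorem~\ref{thm:main}, if $2\notin\Lambda^\times$, then
$r\ge N^{3/2}/2$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:orbits} to the quotient map $\psi$ by a maximal ideal
containing $2$. The sign changes become trivial, so the forms $\psi(p_\nu)$ span
the images of all products. Their span thus contains the $N$ output forms
\[
z_f:=\sum_{g+h=f}\psi(\sigma(g,h))\,x_gy_h\qquad(f\in G)\,.
\]
Since the $\mu_k$ are units, each $z_f$ has exactly $N$ monomials. Different
$z_f$ have no monomial in common.

Call $\nu$ small if $|H_\nu|\le2r/N$. At most $N/2$ indices are not small. Hence
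the span of the $z_f$ meets the span of the small $\psi(p_\nu)$ in a subspace of
dimension at least $N/2$. At least $N/2$ of the $z_f$ occur with nonzero
coefficient in some member of this subspace. Every monomial of such a $z_f$
occurs in a small $\psi(p_\nu)$. As $p_\nu$ has at most $|H_\nu|^2$ monomials,
\[
\frac{N^2}{2}\le\sum_{\nu\text{ small}}|H_\nu|^2\le\frac{2r^2}{N}\,.
\qedhere
\]
\end{proof}

\section{Arbitrary constants}
\label{sec:arbitrary}

\subsection{The comparison function}

On $E:=\F_2^m$, define
\[
\tau_m(g,h):=(-1)^{h_{\ell(g)}}\qquad(g,h\in E,\ g\ne0)\,.
\]
The words $h$ and $g+h$ first differ at position $\ell(g)$. Thus
$\tau_m(g,h)=1$ exactly when $h$ precedes $g+h$ lexicographically.

\begin{proposition}[Comparison inside the table]\label{prop:comparison}
A block decomposition of $\sigma$ of cost $r$ gives a block decomposition of
$\tau_{n-1}$ of cost at most $r$ over the algebraic closure of $F$.
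\end{proposition}

\begin{proof}
Choose square roots $\rho_k$ of all the $\mu_k$, and put
$\rho(v):=\prod_k\rho_k^{v_k}$. Write $f:=g+h$. Multiplying $\sigma(g,h)$ by
\[
\frac{\rho(f)}{\rho(g)\rho(h)}\,(-1)^{f_1+\cdots+f_n}
\]
only rescales the functions $a_\nu,b_\nu,c_\nu$. Let $g\ne0$, $g_1=0$, $h_1=1$,
and $i:=\ell(g)$. By Lemma~\ref{lem:table}(b), the rescaled value is
\[
-(-1)^{f_1+\cdots+f_i}=(-1)^{h_1+\cdots+h_i}\,.
\]
The linear bijection $v\mapsto(v_1,\,v_1+v_2,\,\ldots,\,v_1+\cdots+v_n)$
preserves levels and first coordinates, and it carries blocks to blocks. In the
new coordinates the value is $(-1)^{h_i}$.

Now restrict to $g_1=0$ and $h_1=f_1=1$, and delete the first coordinate. Each
block either disappears or becomes a block for the subgroup
$\{v\in H_\nu:v_1=0\}$.
\end{proof}

\begin{theorem}[Cost of comparison]\label{thm:comparison}
There is an absolute constant $c_0>0$ such that, for $m\ge2$, every block
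decomposition of $\tau_m$ over a field of characteristic other than $2$ has cost
at least $c_0\,2^m\sqrt{m/\log m}$.
\end{theorem}

\begin{remark}[Exactness is essential]\label{rem:exact}
Over $\R$, put $\phi(h):=\sum_{i:\,h_i=1}\delta^i$. As $\delta\to0$,
\[
\delta^{-\ell(g)}\bigl(\phi(g+h)-\phi(h)\bigr)\longrightarrow\tau_m(g,h)\,,
\]
and the left side has a decomposition of cost $2\cdot2^m$. Hence
Theorem~\ref{thm:comparison} cannot be proved by exhibiting a polynomial that
vanishes on all functions of small cost but not on $\tau_m$.
\end{remark}

Fix a block decomposition of $\tau_m$ for the rest of the proof. Every $h$ lies
in the second coset of some block, so the cost is at least $2^m$. Let $D$ be the
least integer such that the cost is at most $D2^m$. The cost is then at least
$D2^{m-1}$, and it suffices to prove $m=O(D^2\log m)$. Put
\[
K:=200D\,,\qquad U:=400KD\,.
\]
If $m<100K$ there is nothing to prove, so assume $m\ge100K$.

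Write $\va(g):=(a_\nu(g))_\nu$, and define $\vb(h)$ and $\vc(f)$ likewise. Let
$\odot$ be the coordinatewise product and $\cdot$ the standard bilinear pairing.
Let $\mathcal B(h)$ be the set of blocks whose second coset contains $h$, and
$\mathcal C(f)$ the set whose third coset contains $f$. Each has average size at
most $D$ over $E$. Since the third coset is the sum of the first two,
\begin{equation}\label{eq:support}
\begin{aligned}
\operatorname{supp}\bigl(\va(g)\odot\vb(h)\bigr)&\subseteq\mathcal C(g+h)\,,\\
\operatorname{supp}\bigl(\va(g)\odot\vc(f)\bigr)&\subseteq\mathcal B(g+f)\,.
\end{aligned}
\end{equation}
Let $E_i$ be the subgroup of vectors whose first $i-1$ coordinates vanish. The
set $S_i$ of vectors of level $i$ is half of $E_i$. Call a block $\nu$
\emph{wide at level $i$} if $|H_\nu\cap E_i|\ge|E_i|/U$.

\subsection{Good levels}

The aim is to recover most bits of a word $t\in E$ from the values of $\vb$ and
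$\vc$ at $K$ translates of $t$. Suppose that nonzero vectors $s^1,\ldots,s^K$, of
levels $l_1,\ldots,l_K$, have been chosen, together with a vector $g^i\in S_i$
for each $1\le i\le m$. For $t\in E$ and $l_j<i$, put
\begin{equation}\label{eq:L}
L_{ij}:=\va(s^j+g^i)\odot\vb(t+s^j)\,,\qquad
L'_{j}:=\va(s^j)\odot\vc(t+s^j)\,.
\end{equation}
Write $\epsilon_l:=(-1)^{t_l}$. Since $s^j+g^i$ has level $l_j$, the
decomposition of $\tau_m$ gives
\begin{equation}\label{eq:pairings}
\begin{gathered}
L_{ij}\cdot\vc(t+g^i)=-\epsilon_{l_j}\,,\qquad
L'_{j}\cdot\vb(t)=\epsilon_{l_j}\,,\\
\bigl(\va(g^i)\odot\vb(t)\bigr)\cdot\vc(t+g^i)=\epsilon_i\,.
\end{gathered}
\end{equation}
Call the level $i$ \emph{good for $t$} if the following conditions hold, with
$j$ ranging over the indices for which $l_j<i$. Otherwise call it \emph{bad}.
\begin{enumerate}
\item[(G1)] The vector $\va(g^i)\odot\vb(t)$ lies in the span of the $L_{ij}$.
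\item[(G2)] The vector $\va(g^i)\odot\vc(t+g^i)$ lies in the span of the $L'_j$.
\item[(G3)] Each $L_{ij}$ and $L'_j$ is supported on blocks that are wide at
level $l_j$.
\end{enumerate}

\begin{lemma}[Sampling]\label{lem:sampling}
The vectors $s^j$ and $g^i$ can be chosen so that $i$ is bad for $t$ for at most
a fraction $3/100$ of the pairs $(t,i)$.
\end{lemma}

\begin{proof}
Let $\omega$ be the distribution obtained by choosing a level $l$ uniformly and
then an element of $S_l$ uniformly. Choose each $s^j$ from $\omega$, each $g^l$
uniformly from $S_l$, and the pair $(t,i)$ uniformly, all independently. Put
$s^0:=g^i$. Then $t,s^0,\ldots,s^K$ are independent, and $s^0$ also has
distribution $\omega$. It suffices to bound the probability that $i$ is bad for
$t$. A \emph{tie}, meaning that $l_j=i$ for some $j\ge1$, has probability at
most $K/m$.

\emph{An exchangeability estimate.} The following device is standard in random
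sampling; compare \cite{Cla95}. Let $u$ be a fixed map from $E$ to a vector
space of dimension $d$. Call $j\in\{0,\ldots,K\}$ new if no other sample has the
level of $s^j$, and $u(s^j)$ is outside the span of the images of the samples of
smaller level. The images at new indices are linearly independent, so at most
$d$ indices are new. By symmetry, the index $0$ is new with probability at most
$d/(K+1)$.

\emph{Condition \textup{(G2)}.} Condition on $t$ and take
$u(s):=\va(s)\odot\vc(t+s)$. By \eqref{eq:support}, one may take
$d=|\mathcal B(t)|$. If (G2) fails and there is no tie, then $0$ is new.
Averaging over $t$, this has probability at most $D/(K+1)$.

\emph{Condition \textup{(G1)}.} Put $f:=t+s^0$. For $j\ge1$, put
$\tilde s^j:=s^j+s^0$ if $l_j<i$, and $\tilde s^j:=s^j$ otherwise. For fixed
$s^0$, translation by $s^0$ permutes $E$ and each $S_l$ with $l<i$. Hence
$(f,s^0,\tilde s^1,\ldots,\tilde s^K)$ has the same distribution as
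$(t,s^0,s^1,\ldots,s^K)$.

Condition on $f$ and take $u(s):=\va(s)\odot\vb(f+s)$, with
$d=|\mathcal C(f)|$. Then $u(s^0)=\va(g^i)\odot\vb(t)$, and
$u(\tilde s^j)=L_{ij}$ for $l_j<i$. So the probability that (G1) fails without a
tie is also at most $D/(K+1)$.

\emph{Condition \textup{(G3)}.} Fix $j\ge1$. The point $h:=t+s^j$ is uniform and
independent of $(s^0,s^j)$. Condition on $h$, on $s^0$, and on a value
$l_j=l<i$. Both $s^j$ and $s^j+s^0$ are then uniform on $S_l$.

If a block is not wide at level $l$, its first coset contains fewer than
$|E_l|/U$ points of $E_l$. It therefore contains a uniform point of $S_l$ with
probability at most $2/U$. Only blocks in $\mathcal B(h)$ can contribute to
$L_{ij}$, and only blocks in $\mathcal C(h)$ to $L'_j$. Averaging over $h$, the
index $j$ violates (G3) with probability at most $4D/U$.

Altogether, $i$ is bad for $t$ with probability at most
\[
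\frac Km+\frac{2D}{K+1}+\frac{4KD}{U}\le\frac3{100}\,.
\qedhere
\]
\end{proof}

Fix vectors $s^j$ and $g^i$ as in the lemma.

\subsection{A rank test}

For $t\in E$, a level $i$, and $\eta\in\{\pm1\}$, consider the homogeneous
linear system
\begin{align}
\va(g^i)\odot\beta&=\sum_{j:\,l_j<i}\lambda_jL_{ij}\,,\label{eq:sys1}\\
L'_j\cdot\beta&=\epsilon_{l_j}z\qquad(l_j<i)\,,\label{eq:sys2}\\
\sum_{j:\,l_j<i}\epsilon_{l_j}\lambda_j+\eta z&=0\,.\label{eq:sys3}
\end{align}
The unknowns are a vector $\beta$ indexed by the blocks and the scalars
$\lambda_j$ and $z$. Let $M_i^\eta(t)$ be the coefficient matrix. It involves
$t$ only through $t_1,\ldots,t_{i-1}$ and the sampled vectors $\vb(t+s^j)$ and
$\vc(t+s^j)$.

\begin{lemma}[Recovering one bit]\label{lem:rank}
If $i$ is good for $t$, then
\[
\rank M_i^{-\epsilon_i}(t)=\rank M_i^{\epsilon_i}(t)+1\,.
\]
In particular, the ranks of $M_i^{+1}(t)$ and $M_i^{-1}(t)$ determine $t_i$.
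\end{lemma}

\begin{proof}
Take any solution of \eqref{eq:sys1} and \eqref{eq:sys2}. By
\eqref{eq:pairings}, the vector $\beta-z\vb(t)$ pairs to zero with each $L'_j$.
By (G2), it also pairs to zero with $\va(g^i)\odot\vc(t+g^i)$. Pairing
\eqref{eq:sys1} with $\vc(t+g^i)$ and using \eqref{eq:pairings} now gives
\[
\epsilon_iz=-\sum_{j:\,l_j<i}\epsilon_{l_j}\lambda_j\,.
\]
Thus \eqref{eq:sys3} with $\eta=\epsilon_i$ follows from the other equations.

By (G1) and \eqref{eq:pairings}, equations \eqref{eq:sys1} and \eqref{eq:sys2}
have a solution with $\beta=\vb(t)$ and $z=1$. Since $2\ne0$, this solution
violates \eqref{eq:sys3} with $\eta=-\epsilon_i$. That equation therefore raises
the rank by one.
\end{proof}

\subsection{Counting rank sequences}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
The proof records the sampled values in a sparse vector $\xi(t)$. It then
constructs many polynomials that are linearly independent on these vectors.

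\emph{The records.} For $t\in E$ and $1\le j\le K$, let $\mathcal W_j(t)$ list
the blocks that are wide at level $l_j$ and whose second or third coset meets
$t+E_{l_j}$. The list follows one fixed ordering of all blocks, and it depends
only on $t_1,\ldots,t_{l_j-1}$. A coset of a wide block that meets $t+E_{l_j}$
covers at least a fraction $1/U$ of it. Hence $|\mathcal W_j(t)|$ is at most $U$
times the average of $|\mathcal B(h)|+|\mathcal C(h)|$ over $h\in t+E_{l_j}$.
Its average over $t$ is therefore at most $2UD$.

Put $W:=20KUD$. Call $t$ \emph{typical} if it has at most $m/10$ bad levels and
\[
\sum_j|\mathcal W_j(t)|\le W\,,\qquad
\sum_j\bigl(|\mathcal B(t+s^j)|+|\mathcal C(t+s^j)|\bigr)\le20KD\,.
\]
By Lemma~\ref{lem:sampling} and Markov's inequality, these three conditions fail
for at most fractions $3/10$, $1/10$, and $1/10$ of the words. At least
$2^{m-1}$ words are therefore typical.

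For typical $t$ and each $j$, list the pairs
$(b_\nu(t+s^j),c_\nu(t+s^j))$ for $\nu\in\mathcal W_j(t)$, and pad the list with
zeros to $W$ pairs. Concatenating gives a vector $\xi(t)$ with $2KW$
coordinates, of which at most $20KD$ are nonzero.

\emph{Fixing the bad levels.} The binary entropy of $1/10$ is less than $0.47$.
The number of ways to specify at most $m/10$ levels and the bits at those levels
is therefore
\[
\sum_{d\le m/10}\binom md2^d\le2^{0.57m}\,.
\]
So there is a set $T$ of at least $2^{0.43m-1}$ typical words that have the same
set $I$ of good levels and agree outside $I$.

\emph{The polynomials.} Let $X$ be a tuple of $2KW$ variables. For $t\in T$ and
$i\in I$, form a matrix $M_{i,t}^\eta(X)$ from $M_i^\eta(t)$ as follows. In
\eqref{eq:L}, replace $b_\nu(t+s^j)$ and $c_\nu(t+s^j)$ by the variables at their
positions in the record if $\nu\in\mathcal W_j(t)$, and by zero otherwise. This
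matrix has three properties.
\begin{enumerate}
\item[(1)] It depends on $t$ only through $t_1,\ldots,t_{i-1}$. Indeed, these
bits determine $\epsilon_{l_j}$ and $\mathcal W_j(t)$ whenever $l_j<i$.
\item[(2)] Its value at $\xi(t)$ is $M_i^\eta(t)$. Indeed,
$t+s^j\in t+E_{l_j}$, so (G3) places the supports of $L_{ij}$ and $L'_j$ inside
$\mathcal W_j(t)$.
\item[(3)] Its minors have degree at most $2K$. Indeed, the nonconstant entries
are linear, and they lie in the at most $K$ columns of the $\lambda_j$ and the
at most $K$ rows of \eqref{eq:sys2}.
\end{enumerate}
For each $i\in I$ and each $\eta$, choose a minor of $M_{i,t}^\eta(X)$ of order
$\rank M_i^\eta(t)$ that is nonzero at $\xi(t)$. Let $P_t$ be the product of
these minors. Then $P_t(\xi(t))\ne0$ and $\deg P_t\le4Km$.

\emph{Triangularity.} Attach to $t\in T$ the sequence of ranks of $M_i^{+1}(t)$
and $M_i^{-1}(t)$, listed by increasing $i\in I$. Let $t,t'\in T$ be distinct,
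and let $i^*$ be the first position at which they differ. Then $i^*\in I$, and
by Lemma~\ref{lem:rank} their rank sequences differ at level $i^*$. The first
difference between the two sequences thus occurs at some $(i,\eta)$ with
$i\le i^*$. By (1), $M_{i,t}^\eta(X)=M_{i,t'}^\eta(X)$.

Suppose that the sequence of $t'$ is lexicographically smaller. By (2), this
common matrix has smaller rank at $\xi(t')$ than at $\xi(t)$. The minor chosen
for $t$ then vanishes at $\xi(t')$, so $P_t(\xi(t'))=0$. When $T$ is ordered by
rank sequences, the matrix $\bigl(P_t(\xi(t'))\bigr)_{t,t'\in T}$ is therefore
triangular with nonzero diagonal. Hence the $P_t$ are linearly independent as
functions on $\xi(T)$.

\emph{The dimension count.} A monomial involving more than $20KD$ distinct
variables vanishes on $\xi(T)$. Any other monomial of degree at most $4Km$ is
specified by at most $20KD$ pairs consisting of a variable and a positive
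exponent. Consequently,
\[
2^{0.43m-1}\le|T|\le(1+2KW\cdot4Km)^{20KD}\,.
\]
Here $K=O(D)$, $W=O(D^4)$, and $D\le m$. Taking logarithms gives
$m=O(D^2\log m)$, with an absolute implied constant.
\end{proof}

The statements of the introduction now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), apply Proposition~\ref{prop:blocks}(a) to the homomorphism
$\psi\colon\Lambda\to\F_q$. The function $\psi\circ\sigma$ is the table of the
Cayley--Dickson algebra over $\F_q$ with the nonzero parameters $\psi(\mu_k)$.
The projective line over $\F_q$ has $q+1\ge4$ points, so
Theorem~\ref{thm:ratios} gives the bound.

For (ii), apply Proposition~\ref{prop:blocks}(a) to the inclusion
$\Lambda\subseteq F$. Then use Proposition~\ref{prop:comparison} and
Theorem~\ref{thm:comparison} with $m=n-1$. Part (iii) is
Theorem~\ref{thm:half}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
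Every element of $\F_q$ is a square in $\F_{q^2}$, so
Proposition~\ref{prop:upper} gives all three upper bounds. The lower bound in
(a) is Theorem~\ref{thm:main}(i). The same statement gives (b): the quotient of
a finitely generated commutative ring by a maximal ideal is a finite field, and
its characteristic is odd when the ring contains $1/2$. In (c), a set of $C$
coefficients produces at most $C^2$ ratios. Proposition~\ref{prop:blocks}(a) and
Theorem~\ref{thm:ratios} then apply with $Q=C^2$.
\end{proof}

\section{Outlook and future work}
\label{sec:outlook}

In the settings of Corollary~\ref{cor:optimal}, an algorithm with $o(N\log N)$
products cannot be symmetric under any subgroup of the sign changes of bounded
index. In particular, no rearrangement of the multiplication table into rescaled
XOR convolutions can improve on Lemley's count by more than a constant factor.

For arbitrary real constants, the bounds of this paper do not match. The optimum
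among sign-symmetric algorithms lies between the orders
$N\sqrt{\log N/\log\log N}$ and $N\log N$. The square root arises because the
proof samples $O(D)$ points with $O(D)$ nonzero values each. By
Corollary~\ref{cor:optimal}, any improvement of the upper order in the standard
tower would need constants that lie in no single finitely generated ring. The
correct exponent in Theorem~\ref{thm:main}(iii) is also left undetermined. That
bound does not cover methods that pass to a larger ring or divide exactly by
$2$. Finally, every lower bound here uses Lemma~\ref{lem:orbits}, so none of
them applies to the unrestricted tensor rank.

\section{Statements and disclosures}
\label{sec:disclosures}

This paper was produced by a generative AI system and has not been refereed. No
proof in it depends on a computer calculation.

\begin{thebibliography}{BILR18}

\bibitem[AFT11]{AFT11}
B.~Alexeev, M.~Forbes, and J.~Tsimerman,
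\emph{Tensor rank: some lower and upper bounds}, arXiv:1102.0072 (2011).

\bibitem[BILR18]{BILR18}
G.~Ballard, C.~Ikenmeyer, J.~M. Landsberg, and N.~Ryder,
\emph{The geometry of rank decompositions of matrix multiplication II:
$3\times3$ matrices}, arXiv:1801.00843 (2018).

\bibitem[BL04]{BL04}
P.~B\"urgisser and M.~Lotz,
\emph{Lower bounds on the bounded coefficient complexity of bilinear maps},
J. ACM \textbf{51} (2004).

\bibitem[CC15]{CC15}
A.~Cariow and G.~Cariowa,
\emph{An unified approach for developing rationalized algorithms for
hypercomplex number multiplication},
Przegl\k{a}d Elektrotechniczny \textbf{91} (2015), no.~2, 36--39.

\bibitem[Cla95]{Cla95}
K.~L. Clarkson,
\emph{Las Vegas algorithms for linear and integer programming when the dimension
is small}, J. ACM \textbf{42} (1995).

\bibitem[FK84]{FK84}
M.~L. Fredman and J.~Koml\'os,
\emph{On the size of separating systems and families of perfect hash functions},
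SIAM J. Algebraic Discrete Methods \textbf{5} (1984).

\bibitem[GM16]{GM16}
J.~A. Grochow and C.~Moore,
\emph{Matrix multiplication algorithms from group orbits},
arXiv:1612.01527 (2016).

\bibitem[Han64]{Han64}
G.~Hansel,
\emph{Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une
fonction bool\'eenne sym\'etrique de $n$ variables},
C. R. Acad. Sci. Paris \textbf{258} (1964).

\bibitem[HL75]{HL75}
T.~D. Howell and J.-C. Lafon,
\emph{The complexity of the quaternion product},
Technical Report TR 75-245, Cornell University, 1975.

\bibitem[Jai26]{Jai26}
H.~Jain,
\emph{Bounds on the real tensor rank of octonion multiplication},
arXiv:2608.16649 (2026).

\bibitem[KS67]{KS67}
G.~Katona and E.~Szemer\'edi,
\emph{On a problem of graph theory},
Studia Sci. Math. Hungar. \textbf{2} (1967).

\bibitem[LR17]{LR17}
J.~M. Landsberg and N.~Ressayre,
\emph{Permanent v. determinant: an exponential lower bound assuming symmetry and
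a potential path towards Valiant's conjecture},
Differential Geom. Appl. \textbf{55} (2017).

\bibitem[Lem26a]{Lem26a}
H.~Lemley,
\emph{Quasilinear multiplication in the Cayley--Dickson tower},
arXiv:2609.11588, version of November 23, 2026.

\bibitem[Lem26b]{Lem26b}
H.~Lemley,
\emph{Quasilinear multiplication in Cayley--Dickson loop algebras},
arXiv:2611.39853 (2026).

\bibitem[Lov26]{Lov26}
B.~Lovitz,
\emph{Explicit tensors beyond the linear flattening barrier},
arXiv:2610.08504 (2026).

\bibitem[RZ23]{RZ23}
G.~Ren and X.~Zhao,
\emph{The explicit twisted group algebra structure of the Cayley--Dickson
algebra}, Adv. Appl. Clifford Algebr. \textbf{33} (2023).

\bibitem[RBG01]{RBG01}
L.~R\'onyai, L.~Babai, and M.~K. Ganapathy,
\emph{On the number of zero-patterns of a sequence of polynomials},
J. Amer. Math. Soc. \textbf{14} (2001).

\bibitem[Sch54]{Sch54}
R.~D. Schafer,
\emph{On the algebras formed by the Cayley--Dickson process},
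Amer. J. Math. \textbf{76} (1954).

\end{thebibliography}

\end{document}
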